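# Learning Dense Hawkes Networks without Timing Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hawkes network specifies how many events of each type are triggered, on average, by an event of each type. Can it be learned efficiently when timestamps are so coarse or so corrupted that causes need not appear before their effects? Cumulant matching applies in this setting, but it leads to a non-convex problem. We give an algorithm that learns every network whose cascades have bounded mean size, with no assumption of sparsity, acyclicity, rank or general position. For $d$ types, it attains entrywise error $\varepsilon$ from an observation period of length $\mathrm{poly}(1/\varepsilon)\log d$, in time $\mathrm{poly}(1/\varepsilon)\,d^2\log d$. Both bounds are polynomial in the bin width and in the size of the timing errors, with exponents that depend only on the bound on cascade size. For invertible networks, a second algorithm runs in polynomial time with an absolute exponent.

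## 1 Introduction

Hawkes processes [1] are a standard model for events that trigger one another, such as posts, trades and infections. The object of interest is the *branching matrix* $G$, whose entry $G_{ij}$ is the mean number of type-$i$ events directly triggered by one type-$j$ event. When timestamps are accurate, $G$ can be estimated by regressing the present on the past [3, 4]. Often, however, events are reported as totals over long periods, or with unknown delays that differ across types. Then the data reveal neither the family tree of the events nor their order.

Achab et al. [5] proposed to estimate $G$ by matching the cumulants of long-run counts, and Trouleau et al. [6] showed that these cumulants are unaffected by random shifts of the timestamps. The estimator of [5] is the global minimizer of a non-convex objective. Its consistency theorem assumes that the moment equations have a unique solution, and bounds neither the amount of data nor the time needed to find the minimizer.

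Later guarantees are more restricted in scope. Qiao et al. [7] prove identifiability from coarse counts for acyclic graphs under faithfulness, and search for the graph by hill climbing. Jung and Lee [8] prove generic local identifiability in a model with a common signal. Mossel and Sridhar [9] give an efficient algorithm that tolerates imprecise event times, for graphs of bounded degree. We know of no polynomial-time guarantee for dense networks without timing information.

We give such a guarantee for every network whose cascades have bounded mean size (Theorem 1). This includes all networks in which each event triggers at most $0.99$ events on average. The graph may be complete, the weights may occupy many scales, and $G$ may have any rank. Since the dependence on $1/\varepsilon$ is polynomial, weights of order $1/d$ are also recovered in polynomial time. Networks with large cascades are covered when $G$ is invertible (Theorem 2).

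The main difficulty is that each cumulant is a sum over hidden trees [10]. Inverting the generating function undoes this sum and gives polynomial equations for each row of $G$. We show that a fixed number of these equations suffice to halve the error of any estimate, however small that error already is. The argument is a sum-of-squares proof of fixed degree, so, following the approach of [13], each halving can be carried out by a semidefinite program.

## 2 Notation

Let $[d]=\{1,\dots,d\}$, let $e_i$ be the $i$-th coordinate vector, and let $\mathbf 1$ be the all-ones vector. Products, quotients, inequalities and scalar functions of vectors are taken entrywise. A scalar added to a vector is added to every entry. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients.

## 3 Hawkes models

**Cascades.** The parameters are a vector $\mu>0$ and a nonnegative $d\times d$ matrix $G$ of spectral radius less than one. For each $j$, root events of type $j$ arrive on $\mathbb R$ as an independent Poisson process of rate $\mu_j$. Every type-$j$ event has $\mathrm{Poisson}(G_{ij})$ children of type $i$, independently over events and types. A root and its descendants form a *cascade*. We write $Z_i$ for the number of type-$i$ events in a cascade and $|Z|$ for its size. Define
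$$R=(I-G)^{-1},\qquad \lambda=R\mu,\qquad \Lambda=\mathrm{diag}(\lambda),\qquad P=\Lambda^{-1}G\Lambda .$$
Thus $\lambda_i$ is the rate of type-$i$ events.

**Timing.** Each event is recorded at the arrival time of its root plus an offset. Given the tree, the offsets may have any joint law and either sign. This law is unknown and does not depend on the arrival time, and different cascades are independent. Let $\mathrm{diam}$ be the difference between the largest and smallest offsets. We assume only that
$$\mathbb E[\mathrm{diam}\mid\text{tree}]\le\tau|Z| .$$
By the cluster representation [2], this covers every stationary linear Hawkes process with mean delays at most $\tau/2$, even after independent, type-dependent errors of mean magnitude at most $\tau/2$ are added to its timestamps.

**The learning problem.** We observe one trajectory on $[0,T]$, through the number of events of each type in bins of width $\Delta\ge1$. We know bounds $\tau,\beta,\kappa\ge1$ such that
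$$1/\beta\le\mu_i\le\lambda_i\le\beta\quad\text{for all } i,\qquad \sum_iR_{ij}\le\kappa\quad\text{for all } j .$$
The last sum is the mean size of a cascade with a type-$j$ root. If the column sums of $G$ are at most $b<1$, we can take $\kappa=1/(1-b)$. The goal is to estimate $G$.

We will use two consequences of these bounds. The row sums of $G^\top$ are at most $\kappa-1$, and the row sums of $P$ are $1-\mu_i/\lambda_i\le1-\beta^{-2}$.

## 4 Moment equations

### 4.1 Integrated cumulants

Let $\nu$ be the sum over $j$ of $\mu_j$ times the law of a cascade with a type-$j$ root. The *integrated cumulants* and their generating function are
$$K_{i_1\dots i_r}=\int Z_{i_1}\cdots Z_{i_r}\,d\nu,\qquad \Psi(\theta)=\int(e^{\theta^\top Z}-1)\,d\nu .$$
They do not depend on the offsets, and $K_i=\lambda_i$. The next two lemmas are proved in Appendix C.

**Lemma 1 (Cascade sizes).** *Let $\omega=1/(4\kappa^2\beta^2)$. Then $\int Z_i\,e^{\omega|Z|}d\nu\le8\beta^3$ for all $i$. In particular, $\sum_{i_1,\dots,i_r}K_{i\,i_1\dots i_r}\le8\beta^3\,r!\,\omega^{-r}$.*

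**Lemma 2 (Estimation).** *Let $r\ge1$, let $\eta_0,\gamma\in(0,\frac12)$, and put $A=2r\kappa\beta\tau\Delta/\eta_0$. For some $T=A^{O(r^2)}\log(d/\gamma)$, there are estimates $\hat K$ such that, with probability at least $1-\gamma$, every cumulant of order at most $r$ is estimated within $\eta_0$. Each estimate takes $O(T)$ operations.*

### 4.2 Inverting the sum over trees

Let $X(\theta)=\Lambda^{-1}\nabla\Psi(\theta)-\mathbf 1$. The degree-$r$ part of this power series is given by $\lambda$ and the cumulants of order $r+1$. Its inverse is much simpler. Such inversions are classical in the study of total progeny [11] and of large deviations [12].

**Lemma 3 (Inversion).** *The compositional inverse of $X$ is*
$$Y(y)=\log(1+y)-\log(1+z)-G^\top\frac{y-z}{1+z},\qquad z=Py .$$

*Proof.* Let $f_j(\theta)$ be the mean of $e^{\theta^\top Z}$ for a type-$j$ root. It is analytic near $0$ by Lemma 1. Conditioning on the children of the root gives
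$$f=\exp\big(\theta+G^\top(f-1)\big).\tag{1}$$
The matrix $J_{ij}=\partial f_j/\partial\theta_i$ therefore satisfies $J=(I+JG)\,\mathrm{diag}(f)$, so $J=(\mathrm{diag}(1/f)-G)^{-1}$. Hence $x=\nabla\Psi=J\mu$ satisfies $x/f=\mu+Gx$. Writing $x=\Lambda(1+y)$, we get $f=(1+y)/(1+z)$. Solving (1) for $\theta$ gives $\theta=Y(y)$. ∎

The degree-$r$ part of $Y$ is
$$Y_r(y)=\frac{(-1)^{r-1}}r\Big[y^r-z^r-rG^\top\big(z^{r-1}(y-z)\big)\Big].\tag{2}$$
The case $r=1$ gives the familiar covariance formula $(K_{ij})=R\Lambda R^\top$.

**Example of degeneracy.** Let $\lambda=\mathbf 1$ and $G=P=\frac1{2d}\mathbf 1\mathbf 1^\top+tA$, where $A^\top=-A$ and $A\mathbf 1=0$. At $t=0$, all entries of $z$ equal one number $\bar z$, and
$$\frac{\partial Y}{\partial t}=-\frac{(A+A^\top)y}{1+\bar z}+\frac{(\mathbf 1+y)^\top Ay}{2d(1+\bar z)^2}\,\mathbf 1=0 .$$
So at the uniform network, the cumulants of all orders have zero derivative in $\binom{d-1}2$ directions. A guarantee for all dense networks cannot rest on the rank of a Jacobian.

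### 4.3 Equations for one row

Fix a type $j$. Our targets are $g^*=G^\top e_j$, the $j$-th row of $G$, and the auxiliary vector $y^*=(I-P)^{-1}e_j$. For unknowns $g,y\in\mathbb R^d$, put $c=y_j-1$ and define
$$\vartheta(s)=e_j\log\frac{1+sy_j}{1+sc}-\frac{s}{1+sc}\,g,\qquad X(\vartheta(s))-sy=\sum_{r\ge1}s^rE_r(g,y).\tag{3}$$
Each $E_r$ is a vector of polynomials of degree at most $r$, with coefficients determined by the cumulants of order at most $r+1$. Since $Py^*=y^*-e_j$, we have $\vartheta(s)=Y(sy^*)$ at the target. Therefore $E_r(g^*,y^*)=0$ for all $r$.

To see what these equations say about other points, let $\xi=z-y+e_j$, where again $z=Py$. For a univariate polynomial $\varphi$, define
$$F_\varphi=\varphi(z)-\varphi(z-\xi)-G^\top\big(\varphi'(z)\,\xi\big)+\varphi'(z_j)\,g^*-\varphi'(c)\,g.\tag{4}$$
The coefficient of $s^r$ in $\vartheta(s)$ is $\frac{(-1)^{r-1}}r[(y_j^r-c^r)e_j-rc^{r-1}g]$. Subtracting (2) and using Lemma 3 gives the formal identity
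$$\sum_{r\ge1}\frac{(-1)^{r-1}}r\,s^rF_{t^r}=\vartheta(s)-Y(sy)=Y\Big(sy+\sum_{r\ge1}s^rE_r\Big)-Y(sy).\tag{5}$$
So $F_\varphi$ is small whenever the $E_r$ are small.

Intuitively, we should take $\varphi'$ close to $1$, except for two narrow dips to $0$ at $c$ and $z_j$. The last two terms of (4) then vanish. What remains says that $|\xi|\le G^\top|\xi|$ up to the width of the dips, which forces $\xi$ to be small.

The dips must be narrower than $\xi$ itself, and this seems to require a degree that grows with the accuracy. We avoid that by showing that $\xi_k$ is already negligible unless $z_k$ is close to $c$, on the scale of the current error. Then $\varphi'$ need only behave well on an interval that shrinks with the error.

## 5 Learning algorithms

### 5.1 General case

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le D$. It defines a seminorm $\|q\|=(\tilde{\mathbb E}q^2)^{1/2}$. For a polynomial $f$ of degree at most $r$, we write
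$$f\preceq_ra\quad\text{if}\quad\|fq\|\le a\|q\|\ \text{ for all } q \text{ of degree at most } D-r .$$
This is a semidefinite constraint on $\tilde{\mathbb E}$, and it relaxes the inequality $|f|\le a$. For vectors it is meant entrywise.

The algorithm uses an integer $n=\mathrm{poly}(\kappa)$, the degree $D=n^2$, and tolerances $\eta,\alpha,\eta_0$. They are specified in Appendix A.

> **LearnRow**$(j)$:
>
> 1. Let $S=\{j\}\cup\{i:\hat K_{ij}\ge\alpha\}$. The variables are $g_i,y_i$ for $i\in S$. All other entries of $g$ and $y$ are zero.
> 2. Form $\hat E_1,\dots,\hat E_{n+1}$ from (3), using cumulants estimated within $\eta_0$. Set $g^0=0$ and $\rho=2\kappa$.
> 3. While $\rho>\varepsilon$:
>    - Find $\tilde{\mathbb E}$ with $g-g^0\preceq_1\rho$, $\;y\preceq_12\beta^2$, and $\hat E_r\preceq_r\eta$ for all $r\le n+1$.
>    - Replace $g^0$ by $\tilde{\mathbb E}g$, rounded to multiples of $\rho/8$. Then halve $\rho$.
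> 4. Return $g^0$ as the $j$-th row of $\hat G$.

**Theorem 1 (Correctness of LearnRow).** *There is a polynomial $p$ such that the following holds for every model of Section 3 and all $\varepsilon,\gamma\in(0,\frac12)$. Let*
$$T=(2\beta\tau\Delta/\varepsilon)^{p(\kappa)}\log(d/\gamma).$$
*Given the binned counts on $[0,T]$, with probability at least $1-\gamma$, running LearnRow for all $j$ takes $O(d^2T)$ arithmetic operations and returns $\hat G$ with $\max_{i,j}|\hat G_{ij}-G_{ij}|\le\varepsilon$.*

The proof is in Appendix A. Replacing $\varepsilon$ by $\varepsilon/d$ gives error $\varepsilon$ in operator norm, still with polynomial data and time. Thresholding $\hat G$ at $\varepsilon$ recovers the causal graph if all nonzero weights exceed $2\varepsilon$.

### 5.2 Invertible networks

The exponent in Theorem 1 grows with $\kappa$, which is large near criticality or in the presence of hubs. If $G$ is invertible, we can avoid this dependence.

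Let $p_1,\dots,p_d$ be the rows of $P$. For a polynomial $\Phi$ in $x\in\mathbb R^d$, define
$$\dot\Phi_i=\nabla\Phi(p_i)^\top(e_i-p_i),\qquad\mathcal L(\Phi)=\sum_i\lambda_i\big(\Phi(p_i)+\dot\Phi_i\big).$$
We have $\mathcal L(1)=\mathbf 1^\top\lambda$ and $\mathcal L(y^\top x)=y^\top\lambda$. For $r\ge1$, equation (2) and $G\Lambda=\Lambda P$ give
$$\mathcal L\big((y^\top x)^{r+1}\big)=y^\top\Lambda\big(y^r+(-1)^rr\,Y_r(y)\big).\tag{6}$$
So the first seven cumulants determine $\mathcal L$ up to degree seven.

Functionals built from values and derivatives can be decomposed with Hankel matrices [14]. We use traces to discard the derivatives, and then determine which row belongs to which type. Let $\sigma(x)=1-\mathbf 1^\top x$.

> **LearnInvertible**:
>
> 1. Invert $X$ up to degree six, and obtain $\mathcal L$ from (6).
> 2. Form $A_0=[\mathcal L(\Phi\Phi')]$ and $A_k=[\mathcal L(x_k\Phi\Phi')]$ for $k\in[d]$, where $\Phi,\Phi'$ range over monomials of degree at most three. Truncate $A_0$ to rank $2d$, and let $N_k=A_0^\dagger A_k$.
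> 3. Decompose the tensor with entries $\frac12\mathrm{tr}(N_kN_lN_m)$ as $\sum_{a=1}^dq_a^{\otimes3}$.
> 4. Let $\zeta_a$ be the linear form that is $1$ at $q_a$ and $0$ at the other $q_b$. Place $q_a$ in the row $k$ of $\hat P$ that maximizes $\mathcal L\big(\zeta_a^2\,(\sigma(q_a)x_k-q_{ak}\sigma)\big)$.
> 5. Return $\hat\Lambda\hat P\hat\Lambda^{-1}$.

**Theorem 2 (Correctness of LearnInvertible).** *Suppose that $\|G^{-1}\|\le\chi$ for a known $\chi\ge1$. With probability at least $0.9$, LearnInvertible attains entrywise error $\varepsilon$ with observation length and running time $(2d\beta\tau\Delta\chi/\varepsilon)^{O(1)}$. The exponent is an absolute constant.*

The proof is in Appendix B.

## 6 Discussion

Neither temporal order nor sparsity is needed to learn a Hawkes network efficiently. For bounded cascade size, the observation length is logarithmic in $d$ and the running time is nearly linear in the size of the output.

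The exponent in Theorem 1 is very large, and LearnRow is not a practical algorithm as analyzed. We also do not know whether the exponent can be made independent of $\kappa$ when $G$ is singular.

## Appendix A: Proof of Theorem 1

Let $m$ be the least power of two such that
$$\sqrt m\ge2^{20}\kappa^6L,\qquad\text{where}\quad n=16m^3,\quad L=6\kappa(1+\log_2n)+4 .$$
Then $n$ is polynomial in $\kappa$. Call a quantity *moderate* if it is at most $(2\beta/\varepsilon)^{\mathrm{poly}(\kappa)}$. Such a bound does not depend on $d$. We will choose $\eta$, $\alpha$ and $\eta_0$ in this order, each with a moderate reciprocal.

The following rules are immediate from the definition of $\preceq$.

- If $f\preceq_ra$, then the same holds with any larger $r$ or $a$.
- If $f_i\preceq_ra_i$, then $\sum_ic_if_i\preceq_r\sum_i|c_i|a_i$ for real $c_i$. The same holds for integrals.
- If $f\preceq_ra$ and $f'\preceq_{r'}a'$, then $ff'\preceq_{r+r'}aa'$.

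We also have the Cauchy–Schwarz inequality $|\tilde{\mathbb E}[qq']|\le\|q\|\|q'\|$.

### A.1 One round halves the error

In this subsection, assume that $\varepsilon<\rho\le2\kappa$, that $\|g^0-g^*\|_\infty\le\rho/2$, and that $\tilde{\mathbb E}$ satisfies
$$g-g^0\preceq_1\rho,\qquad y\preceq_12\beta^2,\qquad E_r\preceq_r2\eta\quad(r\le n+1).\tag{7}$$
Here the $E_r$ are formed from the true cumulants. We rescale by the current error:
$$u=2\kappa\rho,\qquad\delta=\xi/u,\qquad v=(z-c)/u,\qquad w=\delta_j=v_j .$$
The entries of $\delta$ and $v$ are affine functions of the variables.

**Lemma 4 (Test identity).** *There is a choice of $\eta$, with $1/\eta$ moderate and independent of $S$ and $\rho$, for which the following hold. First, $F_t\preceq_1\rho/16$ and $\delta\preceq_11$, where $F_t$ denotes (4) for $\varphi(t)=t$. Second, let $h(t)$ be a polynomial in $t$ and $w$ of total degree $a\le n$ and coefficient norm at most $2^n$, with $h(0)=h(w)=0$. Then*
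$$\int_{v-\delta}^{v}h(t)\,dt=G^\top\big(h(v)\delta\big)+\mathrm{err},\qquad\mathrm{err}\preceq_{a+1}\frac1{64\kappa^3}.\tag{8}$$

*Proof.* By (2), each entry of each $Y_r$ has coefficient norm at most $4\kappa$. Expand the right side of (5). The coefficient of $s^r$ is a combination, of total weight at most $4^{r+1}\kappa$, of products of entries of $y,E_1,\dots,E_r$. Each product contains at least one $E$ factor. Counting $y$ as degree $1$ and $E_{r'}$ as degree $r'$, the degrees in each product sum to $r$. Hence, for $\eta\le\frac12$,
$$F_{t^r}\preceq_r\Gamma\eta\qquad(r\le n+1)$$
with $\Gamma$ moderate. For small $\eta$, this gives $F_t\preceq_1\rho/16$. By (4),
$$F_t=(I-G^\top)\xi-(g-g^*).\tag{9}$$
Since $g-g^*\preceq_13\rho/2$ and $R^\top$ has row sums at most $\kappa$, we get $\xi\preceq_12\kappa\rho$. That is, $\delta\preceq_11$.

Now take $\varphi(t)=u\int_0^{(t-c)/u}h$. Then $\varphi'(c)=\varphi'(z_j)=0$, so (4) is the identity in (8) with $\mathrm{err}=F_\varphi/u$. Write $\varphi/u=\sum_r\phi_r(c,w)\,t^r$. Each $\phi_r$ has degree at most $a+1-r$ and moderate coefficient norm, and $\mathrm{err}=\sum_{r\ge1}\phi_rF_{t^r}$. As $c\preceq_13\beta^2$ and $w\preceq_11$, we obtain $\mathrm{err}\preceq_{a+1}\Gamma'\eta$ with $\Gamma'$ moderate. Decrease $\eta$ accordingly. ∎

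The next lemma expresses that $\delta_k$ is tiny wherever $|v_k|$ is large. It is essential that $C_N$ grows only logarithmically.

**Lemma 5 (Decay).** *Let $N\le n$ be a power of two, $C_N=3\kappa(1+\log_2N)$ and $r_N=N(3+\log_2N)$. Then $\delta v^a\preceq_{r_N}C_N^a$ for $0\le a\le N$.*

*Proof.* Taylor's formula gives
$$h(v)\delta-\int_{v-\delta}^vh=\delta^2\int_0^1(1-s)\,h'(v-s\delta)\,ds .$$
Apply (8) to $h(t)=t^a-w^{a-1}t$, for $2\le a\le n$, and solve for $h(v)\delta$:
$$\delta v^a=w^{a-1}\delta v+R^\top\Big(\delta^2\int_0^1(1-s)\big[a(v-s\delta)^{a-1}-w^{a-1}\big]ds+\mathrm{err}\Big).\tag{10}$$

*Base case.* Fix $q$ of degree at most $D-3$, and let $U_b=\max_k\|\delta_kv_k^bq\|$ for $b=0,1,2$. We have $U_0\le\|q\|$, and $U_1^2\le U_0U_2$ by Cauchy–Schwarz. For $a=2$, the integral term in (10) is $\delta^2(v-\delta/3-w/2)$. Therefore
$$U_2\le U_1+\kappa(U_1+2\|q\|)\le2\kappa(U_1+\|q\|).$$
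So $U_1^2\le2\kappa\|q\|(U_1+\|q\|)$, which implies $U_1\le3\kappa\|q\|$. This is the claim for $N=1$.

*Induction step.* Assume the claim for $N\le n/2$, and write $C=C_N$. Multiplying two instances gives $\delta^2v^b\preceq_{2r_N}C^b$ for all $b\le2N$. Let $2\le a\le2N$ and $s\in[0,1]$. Since $r_{2N}=2r_N+2N$, the binomial theorem gives
$$\delta^2(v-s\delta)^{a-1}\preceq_{r_{2N}}(C+1)^{a-1}.$$
By (10),
$$\delta v^a\preceq_{r_{2N}}C+\kappa\Big(\frac a2(C+1)^{a-1}+1\Big)\le2\kappa a(C+1)^{a-1}\le(C+1+2\kappa)^a\le C_{2N}^a .$$
The cases $a\le1$ follow from the base case. ∎

Consequently, a polynomial in $v_k$ that is multiplied by $\delta_k$ can be bounded through its values on a fixed interval.

**Lemma 6 (Localization).** *Let $f_1,\dots,f_4$ be real univariate polynomials of degree at most $n/4$, with $|f_a|\le A_a$ on $[-2L,2L]$. Let $\ell_a=v_k-s_a\delta_k-s_a'w$ with $s_a,s_a'\in[0,1]$. Then*
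$$\Big\|\delta_k\prod_af_a(\ell_a)\Big\|\le\big(\|\delta_k\|+2^{4-n/4}\big)\prod_aA_a .$$

*Proof.* By the extremal property of Chebyshev polynomials, $|f_a(t)|\le A_a|t/L|^{n/4}$ for $|t|\ge2L$. So the univariate polynomial $A_a^2(1+(t/L)^{n/2})-f_a(t)^2$ is nonnegative on $\mathbb R$, and hence is a sum of squares. It follows that, for $\deg q\le D-n/4$,
$$\|f_a(\ell_a)q\|\le A_a\big(\|q\|+\|(\ell_a/L)^{n/4}q\|\big).$$
Applying this four times bounds the left side of the lemma by
$$\prod_aA_a\sum_{Q\subseteq[4]}\Big\|\delta_k\prod_{a\in Q}(\ell_a/L)^{n/4}\Big\| .$$
The term $Q=\emptyset$ is $\|\delta_k\|$. Expand each other term in powers of $v_k$, $\delta_k$ and $w$, and apply Lemma 5 with $N=n$. This uses degree at most $r_n+n\le D$. Since $L=2(C_n+2)$, the term is at most $2^{-|Q|n/4}\le2^{-n/4}$. ∎

**Lemma 7 (Contraction).** $\|\tilde{\mathbb E}g-g^*\|_\infty\le\rho/8$.

*Proof.* Define two bumps of different widths, and their primitives:
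$$b_1(t)=\Big(1-\frac{t^2}{4L^2}\Big)^{m^3},\qquad b_2(t)=\Big(1-\frac{t^2}{4L^2}\Big)^{m},\qquad B_a(t)=\int_0^tb_a .$$
On $[-2L,2L]$ we have $0\le b_a\le1$ and $|b_2'|\le m/L$. Comparison with a Gaussian gives $|B_1|\le2Lm^{-3/2}$ and $|B_2|\le2Lm^{-1/2}$ there.

The polynomial $h(t)=(1-b_1(t))(1-b_2(t-w))$ satisfies the conditions of Lemma 4. So
$$\delta_k=\sum_iG_{ik}\,h(v_i)\delta_i+I_k+\mathrm{err}_k,\qquad I_k=\int_{v_k-\delta_k}^{v_k}(1-h(t))\,dt.\tag{11}$$
Lemma 6 gives $\|h(v_i)\delta_i\|\le\|\delta_i\|+2^{4-n/4}$.

To bound $I_k$, we write it in two ways. Let $\ell_s=v_k-s\delta_k$. Directly,
$$I_k=\delta_k\int_0^1(1-h(\ell_s))\,ds .$$
Alternatively, $1-h(t)=b_2(t-w)+b_1(t)(1-b_2(t-w))$, and integration by parts gives
$$I_k=\Big[B_2(t-w)+B_1(t)\big(1-b_2(t-w)\big)\Big]_{t=v_k-\delta_k}^{t=v_k}+\delta_k\int_0^1B_1(\ell_s)\,b_2'(\ell_s-w)\,ds .$$
Multiply the two expressions. This writes $I_k^2$ as a combination of terms of the form in Lemma 6, some with an additional factor $\delta_k\preceq_11$. The products of the bounds $A_a$ have total weight at most
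$$2\big(4Lm^{-1/2}+2Lm^{-3/2}(2+m/L)\big)\le20L/\sqrt m .$$
Since $\|\delta_k\|+2^{4-n/4}\le2$, we get $\|I_k\|^2\le\|I_k^2\|\le40L/\sqrt m$. By the choice of $m$, both $\|I_k\|$ and $\kappa2^{4-n/4}$ are at most $1/(128\kappa^3)$.

Now (11) yields
$$\|\delta_k\|\le\sum_iG_{ik}\|\delta_i\|+\frac1{32\kappa^3}\qquad\text{for all } k .$$
The matrix $R^\top=(I-G^\top)^{-1}$ is nonnegative with row sums at most $\kappa$, so $\|\delta_k\|\le1/(32\kappa^2)$. Finally, (9) gives
$$|\tilde{\mathbb E}g_k-g_k^*|\le\|g_k-g_k^*\|\le\frac{\kappa u}{32\kappa^2}+\frac\rho{16}=\frac\rho8 .\qquad∎$$

### A.2 Tolerances and running time

Condition on the event of Lemma 2, with $r=n+2$ and accuracy $\eta_0\le\alpha/2$.

**Screening.** Every $i\in S\setminus\{j\}$ has $K_{ij}\ge\alpha/2$. By Lemma 1, $|S|$ is at most a moderate multiple of $1/\alpha$.

For $i\notin S$, we have $K_{ij}\le2\alpha$. The covariance formula gives
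$$K_{ij}\ge R_{ij}\lambda_j=\lambda_iy_i^*,\qquad K_{ij}\ge\lambda_iR_{ji}\ge\lambda_ig_i^* .$$
Let $(\bar g,\bar y)$ be $(g^*,y^*)$ with the entries outside $S$ set to zero. The two points differ by at most $2\alpha\beta$ in each entry. Also $0\le g^*\le\kappa$ and $0\le y^*\le\beta^2$.

By Lemma 1, each entry of $E_r$ has moderate coefficient norm as a polynomial in all $2d$ variables. Since $E_r(g^*,y^*)=0$, we can choose $\alpha$ so that $|E_r(\bar g,\bar y)|\le\eta/4$ for all $r\le n+1$. Then $|S|$ is moderate.

**Estimation error.** After restriction to $S$, each entry of $E_r$ involves a moderate number of cumulants. So each entry of $\hat E_r-E_r$ has coefficient norm at most a moderate multiple of $\eta_0$, once $\eta_0\le1/(2\beta)$. Choose $\eta_0$ so that this norm is at most $\frac\eta4(4\kappa\beta^2)^{-(n+1)}$.

Suppose that $\|g^0-g^*\|_\infty\le\rho/2$ at the start of a round. The first two constraints of the program bound every variable by $4\kappa\beta^2$. Hence $\hat E_r-E_r\preceq_r\eta/4$, and every feasible $\tilde{\mathbb E}$ satisfies (7).

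By Lemma 7, the rounded update is within $\rho/4$ of $g^*$. This is the hypothesis for the next round. The hypothesis holds initially, so the output is within $\varepsilon$ of $g^*$.

**Solving the programs.** The point $(\bar g,\bar y)$ satisfies $|f|\le a/2$ for each constraint $f\preceq a$ of the program. So $|f|\le3a/4$ on a cube around it whose side has a moderate reciprocal. The uniform distribution on this cube is a feasible $\tilde{\mathbb E}$.

Expanding in products of Legendre polynomials shows that the least eigenvalue of its moment matrix has a moderate reciprocal. The same then holds for each constraint matrix, because $\tilde{\mathbb E}[(a^2-f^2)q^2]\ge\frac7{16}a^2\,\tilde{\mathbb E}q^2$. Thus the feasible set contains a ball whose radius has a moderate reciprocal. Its dimension is moderate, and so is its diameter, by the bounds on the variables.

The ellipsoid method [16] therefore finds a feasible point in a moderate number of steps. Each step checks $O(nd)$ matrices of moderate size. There are $O(\log(\kappa/\varepsilon))$ rounds for each row, and each row requires $d$ times a moderate number of cumulant estimates. Lemma 2 now gives the stated observation length and running time. ∎

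## Appendix B: Proof of Theorem 2

In this appendix, "polynomial" means $(2d\beta\chi)^{O(1)}$. Since $R_{ij}\le\lambda_i/\mu_j$, we may take $\kappa=d\beta^2$. Also, $\|P^{-1}\|\le\beta^2\chi$.

**Exact cumulants.** Let $V$ be the matrix that maps a polynomial $\Phi$ of degree at most three to $(\Phi(p_i),\dot\Phi_i)_{i\in[d]}\in\mathbb R^{2d}$. By the product rule, $A_0=V^\top WV$ and $A_k=V^\top WM_kV$, where
$$W=\bigoplus_i\lambda_i\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad M_k=\bigoplus_i\begin{pmatrix}P_{ik}&0\\(I-P)_{ik}&P_{ik}\end{pmatrix}.$$

Let $\zeta_i$ be the linear form that is $1$ at $p_i$ and $0$ at the other rows. Put $\sigma_i=\sigma(p_i)=\mu_i/\lambda_i\ge\beta^{-2}$, and note that $\sigma(e_i)=0$. The images under $V$ of $\zeta_i^2$ and $\zeta_i^2(\sigma-\sigma_i)$ vanish outside block $i$. In that block they equal
$$\big(1,\;2(\zeta_i(e_i)-1)\big)\qquad\text{and}\qquad(0,\,-\sigma_i).$$
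So $V$ has a right inverse of polynomial norm. Hence $A_0$ has rank $2d$, $\|A_0^\dagger\|$ is polynomial, and $N_k=V^\dagger M_kV$. Therefore
$$\tfrac12\mathrm{tr}(N_kN_lN_m)=\tfrac12\mathrm{tr}(M_kM_lM_m)=\sum_iP_{ik}P_{il}P_{im}.$$
The $p_i$ are linearly independent, so step 3 returns them in some order.

Suppose that $q_a=p_i$. The affine function $\sigma_ix_k-P_{ik}\sigma$ vanishes at $p_i$. At $e_i$ it equals $\sigma_i$ if $k=i$, and $0$ otherwise. So the score in step 4 is $\mu_i\ge1/\beta$ for $k=i$, and $0$ for all other $k$. Thus $\hat P=P$.

**Estimated cumulants.** Step 1 uses $\Lambda^{-1}$, the inverse of the linear part of $X$, and a constant number of tensor contractions of constant order. The inverse of the linear part is $(I-G^\top)(I-P)$, which has polynomial norm. In step 2, the truncated pseudoinverse is stable because $\|A_0^\dagger\|$ is polynomial [17]. These two steps therefore multiply sufficiently small, inverse-polynomial errors by at most a polynomial factor.

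For step 3 we use the robust form of Jennrich's algorithm [15], in the following special case. Suppose that the rows $p_i$ of an invertible matrix $P$ have norm at most one, and that $\sum_ip_i^{\otimes3}$ is given with entrywise error $(\varepsilon'/(2d(1+\|P^{-1}\|)))^{O(1)}$. Then a randomized polynomial-time algorithm returns every term $p_i^{\otimes3}$ within $\varepsilon'$, with probability at least $0.95$.

Since $\|p_i\|\ge1/\|P^{-1}\|$, this gives each $p_i$ within a polynomial multiple of $\varepsilon'$. The scores in step 4 are perturbed by a comparable amount, and they have a gap of $1/\beta$. So it suffices to estimate the cumulants to accuracy $(\varepsilon/(2d\beta\chi))^{O(1)}$. Apply Lemma 2 with $r=7$ and $\gamma=0.05$. ∎

## Appendix C: Estimating the cumulants

### C.1 Proof of Lemma 1

Let $f^{(t)}$ be the generating function of the first $t$ generations. It is obtained by iterating (1) from $f^{(0)}=\mathbf 1$. We evaluate it at $\theta=\omega\mathbf 1$.

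The vector $k=R^\top\mathbf 1$ satisfies $1\le k\le\kappa$ and $G^\top k=k-1$. Suppose that $f^{(t)}\le e^{2\omega k}$. Using $e^x-1\le x+x^2$ on $[0,1]$, we get
$$\log f^{(t+1)}\le\omega+2\omega(k-1)+4\omega^2\kappa^2\le2\omega k .$$
By induction, $f^{(t)}\le\bar f:=e^{1/(2\beta^2)}$ for all $t$.

The derivative matrices satisfy $J^{(0)}=0$ and $J^{(t+1)}\le\bar f\,(I+J^{(t)}G)$. By monotone convergence, $J\le\sum_{t\ge0}\bar f^{\,t+1}G^t$. Since $G\lambda\le(1-\beta^{-2})\lambda$, we also have $G^t\mu\le e^{-t/\beta^2}\lambda$. Hence
$$\int Z_i\,e^{\omega|Z|}d\nu=(J\mu)_i\le\frac{\bar f\,\beta}{1-e^{-1/(2\beta^2)}}\le8\beta^3 .$$
The second claim follows from $|Z|^r\le r!\,\omega^{-r}e^{\omega|Z|}$. ∎

### C.2 Proof of Lemma 2

We use $BM$ windows of length $H$, separated by gaps of length $H'\ge H$. Both lengths are multiples of $\Delta$. Each mixed moment of the window counts, of order at most $r$, is estimated by the median of $B$ averages over $M$ windows each. We convert these moments to cumulants and divide by $H$.

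Call a cascade *long* if $\mathrm{diam}\ge H'$, and *short* otherwise.

**Short cascades.** First remove the long cascades. No short cascade meets two windows, so the count vectors are now independent and identically distributed.

By Campbell's formula, the joint cumulant of the counts of types $i_1,\dots,i_a$ in one window is
$$\int_{\text{short}}\sum(H-\mathrm{spread})_+\,d\nu .$$
The sum is over the $Z_{i_1}\cdots Z_{i_a}$ tuples of events of these types, and the spread is the range of their recorded times. Each tuple contributes between $H-\mathrm{diam}$ and $H$. This remains true for long cascades, whose tuples contribute $0$. So the cumulant lies between
$$HK_{i_1\dots i_a}-\tau\int Z_{i_1}|Z|^a\,d\nu\qquad\text{and}\qquad HK_{i_1\dots i_a}.$$
By Lemma 1, some $H=A^{O(r)}$ makes the bias at most $\eta_0/2$.

By the moment–cumulant formula, all moments of order at most $2r$ are at most $A^{O(r^2)}$. It therefore suffices to estimate those of order at most $r$ within $A^{-O(r^2)}$. Fix one such moment. By Chebyshev's inequality, some $M=A^{O(r^2)}$ makes each average this accurate with probability at least $7/8$. By Hoeffding's inequality, fewer than $B/4$ averages are inaccurate, except with probability $e^{-B/32}$.

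**Long cascades.** The fixed moment involves at most $r$ types. Let $U$ be the total size of the long cascades that have an event of one of these types in some window. Restoring the long cascades changes at most $U$ of the averages.

The exponential formula for Poisson processes, Markov's inequality for $\mathrm{diam}$, and Lemma 1 give
$$\log\mathbb E\,e^{\omega U/2}\le BMHr\,\frac\tau{H'}\max_i\int Z_i\,|Z|\,e^{\omega|Z|/2}d\nu\le BMHr\,\frac{16\tau\beta^3}{\omega H'} .$$
Some $H'=A^{O(r^2)}$ makes this at most $\omega B/16$. Then $U<B/4$, except with probability $e^{-\omega B/16}$.

Outside these two exceptional events, more than half of the averages are accurate, and so is their median. Taking $B=O(r\omega^{-1}\log(d/\gamma))$ permits a union bound over all moments. The observation length is $BM(H+H')=A^{O(r^2)}\log(d/\gamma)$. Each cumulant is a sum over at most $r^r$ partitions and involves at most $2^r$ moments, which gives the bound on operations. ∎
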